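\documentclass[preprint,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}

\title{A Diagram-Free Proof of a Double Scaling Limit for the Scattering
Transform of Subordinated Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Sheu and Wu found the finite dimensional limit of the rescaled
second-order scattering transform of a subordinated Gaussian process $A(G)$
when both scale parameters tend to infinity and their ratio stays in a compact
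subset of $(1,1/(1-\beta))$. We give a short proof of their theorem under their
hypotheses. The function $A$ is square integrable with Hermite rank one. The
spectral density of $G$ is $|\lambda|^{\beta-1}$, $0<\beta<1$, times a bounded
continuous function that is positive at the origin. The wavelet is real, and its
Fourier transform decays exponentially and vanishes at the origin to order at
least one. Finally, the error caused by the nonlinear part of $A$ is assumed to
be dominated in mean square by its linearization. The original proof uses two
Feynman diagram expansions. We replace the first by conditioning on the low
frequencies of $G$ and one variance inequality, and the second by an
approximation with finite range of dependence.
\end{abstract}

\begin{keyword}
long-range dependence; subordinated Gaussian processes; scattering transform;
Gebelein inequality; $m$-dependence; double scaling limits.
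\MSC[2010] 60G15, 60F05, 60G10.
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The scattering transform (ST) of Mallat \cite{mallat} supplies features for
signals such as audio recordings \cite{anden} and fetal heart rate
\cite{chudacek}. At second order it alternates two wavelet transforms with the
modulus:
\[
U[j_1,j_2]X(t)=\big|\,|X\star\psi_{j_1}|\star\psi_{j_2}(t)\big|,
\qquad \psi_j(t)=2^{-j}\psi(2^{-j}t),\quad j_1,j_2\in\mathbb{Z}.
\]

Several limit theorems are known for random inputs. The regime in which $j_1$ is
fixed and $j_2\to\infty$ was treated in \cite{bruna} for fractional Brownian
motion and in \cite{LSWcentral} for stationary Gaussian processes. For Gaussian
inputs and a quadratic nonlinearity in place of the modulus, transforms of any
depth were analyzed in \cite{LSWhigher} by Malliavin calculus and Stein's method.

This paper is about the theorem of Liu, Sheu and Wu \cite[Theorem~1]{LSW} on
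non-Gaussian inputs $X=A(G)$. Here $A$ is square integrable with Hermite rank
one, and $G$ is a stationary Gaussian process with long-range dependence of index
$\beta\in(0,1)$. The wavelet is real, and its Fourier transform decays
exponentially and vanishes at the origin to order at least one
(Assumptions~\ref{as:L2}--\ref{as:psi}). The theorem also assumes that a certain
error term is dominated by its linearization (Assumption~\ref{as:compare}). It
says that if $j_2=j_2(j_1)$ satisfies
\begin{equation}\label{eq:coupling}
1<\liminf_{j_1\to\infty}\frac{j_2}{j_1}\le
\limsup_{j_1\to\infty}\frac{j_2}{j_1}<\frac{1}{1-\beta},
\end{equation}
then $2^{j_1(\beta-1)/2}2^{j_2/2}U[j_1,j_2]X(2^{j_2}\cdot)$ converges in finite
dimensional distributions to the modulus of an explicit Gaussian process. We
follow the arXiv version \cite{LSW}. The abstract of the journal version
\cite{LSWjournal} describes a constraint on $j_2/j_1$ that also involves a gap in
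the Hermite expansion of $A$, and we make no claim about that formulation.

We give a short proof of this theorem, with the same five assumptions and the
whole range \eqref{eq:coupling}. The division into two propositions is taken from
\cite{LSW}, but no lemma or estimate of that paper is used.

First, Proposition~\ref{prop:error} shows that the linearized error is
negligible. This error is an average of the sign of a wavelet coefficient of $G$
times the nonlinear part of $A(G)$. In \cite{LSW} its second moment is expanded
in a fourfold Hermite series, whose diagrams are sorted into four classes, with
three cases for $\beta$. We condition on the low frequencies of $G$ instead. The
sign is then essentially frozen, and the remaining noise has a small spectral
density, so the conditional variance is small. The conditional mean is small
because the nonlinear part of $A$ has Hermite rank at least two. One variance
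inequality, Lemma~\ref{lem:var}, gives both bounds for all $\beta$ at once. We do
not recover the decay rates stated in \cite[Proposition~1]{LSW}, which are not
part of the theorem.

Second, Proposition~\ref{prop:gauss} treats Gaussian inputs. It is a theorem of
Breuer--Major type \cite{breuer}, obtained in \cite{LSW} by computing all moments
with diagrams. We compute only a covariance and then apply the classical central
limit theorem for $m$-dependent variables.

Both tools have a history. Lemma~\ref{lem:var} is a weighted spectral version of
the principle behind the inequalities of Gebelein \cite{gebelein} and Arcones
\cite{arcones}, that nonlinear functions of Gaussian variables are no more
correlated than linear ones. Closely related bounds appear in
\cite{grigoriev,guo,veraar}. Approximating a Gaussian process by an $m$-dependent
one in order to prove a central limit theorem goes back to Malevich
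\cite{malevich} and Cuzick \cite{cuzick}. Our contribution is the conditioning
argument, which allows these tools to replace the diagrams.

Section~\ref{sec:prelim} contains the assumptions and a change of time scale.
The two propositions are stated in Section~\ref{sec:main}, where the theorem is
deduced from them, and are proved in Section~\ref{sec:proofs}. Two lemmas are
proved in the appendix. Table~\ref{tab:symbols} collects the main notation.
Constants $C$ may change from line to line and never depend on $j_1$ or $j_2$.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$\nu,\ \varepsilon,\ L$ & $2^{j_1(\beta-1)/2}2^{j_2/2}$,\ \ $2^{-j_1\beta}$,\ \ $2^{j_2-j_1}$\\
$\xi_k$ & Stationary Gaussian process with spectral kernel $k$\\
$g,\ y$ & Kernels of $G(2^{j_1}\cdot)$ and of $Y=\varepsilon^{-1/2}G\star\psi_{j_1}(2^{j_1}\cdot)$\\
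$B$ & Nonlinear part of $A$\\
$J_\varphi[F]$ & Weighted integral $L^{-1/2}\int\varphi(s/L)F(s)\,ds$\\
\bottomrule
\end{tabular}
\caption{Main notation}\label{tab:symbols}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection{Stationary Gaussian processes and Wiener chaos}

Let $\cH$ be the real Hilbert space of complex functions $k\in L^2(\R)$ with
$k(-\lambda)=\overline{k(\lambda)}$, and write $\|\cdot\|$ for its norm. Let $W$
be the standard Hermitian Gaussian random measure on $\R$ with Lebesgue control
measure. Each \emph{kernel} $k\in\cH$ defines a real centered stationary Gaussian
process
\[
\xi_k(s)=\int_\R e^{i\lambda s}k(\lambda)\,W(d\lambda),\qquad
\rho_{k,k'}(s):=\E[\xi_k(s)\xi_{k'}(0)]
=\int_\R e^{i\lambda s}k(\lambda)\overline{k'(\lambda)}\,d\lambda .
\]
We always take measurable versions. Kernels with disjoint supports give
independent processes.

We need two textbook facts \cite{jansonbook}. First, a square integrable
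functional $F$ of $W$ has a unique Wiener--It\^o expansion
$F=\E F+\sum_{n\ge1}I_n(h_n)$ with symmetric $h_n\in\cH^{\otimes n}$, and
$\Var F=\sum_{n\geq1} n!\|h_n\|^2$. If $F$ depends only on the variables
$\int k\,dW$ with $k$ in a finite dimensional subspace $\cH_0$, then
$h_n\in\cH_0^{\otimes n}$. Second, let $H_\ell$ be the Hermite polynomials, and
let $N,N'$ be jointly Gaussian standard normal variables with correlation $r$.
Then Mehler's formula holds:
\begin{equation}\label{eq:mehler}
\E[H_\ell(N)\mid N']=r^\ell H_\ell(N').
\end{equation}

The input is $X=A(G)$, where $A$ is a non-random function and $G$ is a centered
stationary Gaussian process with unit variance. The assumptions are numbered as
in \cite{LSW}.

\begin{Assumption}\label{as:L2}
$\E[A(N)^2]<\infty$. Thus $A=\sum_{\ell\ge0}C_{A,\ell}H_\ell/\sqrt{\ell!}$ with
$\sum_\ell C_{A,\ell}^2<\infty$.
\end{Assumption}

\begin{Assumption}\label{as:rank}
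$A$ has Hermite rank one, that is, $C_{A,1}\ne0$.
\end{Assumption}

\begin{Assumption}\label{as:G}
$G$ has spectral density $C_G(\lambda)|\lambda|^{\beta-1}$, where
$\beta\in(0,1)$ and $C_G\ge0$ is bounded and continuous with $C_G(0)>0$.
\end{Assumption}

The inequality $C_G(0)>0$ is not displayed in \cite{LSW}. It is what makes
$\beta$ the index of long-range dependence, as it is declared to be there, and
the proofs of Lemma~4 and of both propositions in \cite{LSW} need it, since they
divide by a multiple of $C_G(0)$. The degenerate case $C_G(0)=0$ is treated
neither there nor here.

\subsection{The wavelet}

Let $\psi\in L^1(\R)\cap L^2(\R)$ be real with $\int\psi=0$, and put
$\hat\psi(\lambda)=\int e^{-i\lambda t}\psi(t)\,dt$.

\begin{Assumption}\label{as:psi}
$\hat\psi(\lambda)=C_{\hat\psi}(\lambda)|\lambda|^\alpha$, where $\alpha\ge1$ and
$C_{\hat\psi}$ is continuous, positive at the origin, and exponentially decaying
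at infinity.
\end{Assumption}

It follows that $\psi$ and $\hat\psi$ are bounded and that, for some $c>0$ fixed
from now on,
\begin{equation}\label{eq:decay}
|\lambda|^{(\beta-1)/2}|\hat\psi(\lambda)|\le Ce^{-c|\lambda|}.
\end{equation}

\subsection{The approximation error and a change of time scale}

Let $B(z)=A(z)-C_{A,0}-C_{A,1}z$. Then $X\star\psi_{j_1}=S_{j_1}+T_{j_1}$, where
$S_{j_1}=C_{A,1}G\star\psi_{j_1}$ and $T_{j_1}=B(G)\star\psi_{j_1}$. The error
made by dropping $T_{j_1}$, and its linearization, are the stationary processes
\[
\cD_{j_1,j_2}=\big(|S_{j_1}+T_{j_1}|-|S_{j_1}|\big)\star\psi_{j_2},\qquad
\widetilde\cD_{j_1,j_2}=\big(\sign(S_{j_1})\,T_{j_1}\big)\star\psi_{j_2}.
\]

\begin{Assumption}\label{as:compare}
For some constant $M$, all large $j_1$, all $j_2\in\mathbb{Z}$ and all $t\in\R$,
\[
\E[\cD_{j_1,j_2}(t)^2]\le M\,\E[\widetilde\cD_{j_1,j_2}(t)^2].
\]
\end{Assumption}

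As in \cite{LSW}, this is a hypothesis of the theorem. It is not used in the two
propositions.

We now measure time in units of $2^{j_1}$. Set
\[
\nu=2^{j_1(\beta-1)/2}2^{j_2/2},\quad \varepsilon=2^{-j_1\beta},\quad
L=2^{j_2-j_1},\quad
J_\varphi[F]=L^{-1/2}\int_\R\varphi(s/L)F(s)\,ds .
\]
For an integrable stationary process $F$, a change of variables gives
\begin{equation}\label{eq:rescale}
\nu\,F\star\psi_{j_2}(2^{j_2}t)
=\varepsilon^{-1/2}J_{\psi(t-\cdot)}\big[F(2^{j_1}\cdot)\big].
\end{equation}
Only laws matter, so for each $j_1$ we may assume that $G(2^{j_1}s)=\xi_g(s)$,
where
\[
g(\lambda)=\varepsilon^{1/2}C_G(2^{-j_1}\lambda)^{1/2}|\lambda|^{(\beta-1)/2},
\qquad \|g\|=1 .
\]
Then $Y(s):=\varepsilon^{-1/2}G\star\psi_{j_1}(2^{j_1}s)$ has kernel
$y=\varepsilon^{-1/2}g\hat\psi$. By Assumption~\ref{as:G} and \eqref{eq:decay},
\begin{equation}\label{eq:kernels}
g(\lambda)^2\le C\varepsilon|\lambda|^{\beta-1},\qquad
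|y(\lambda)|^2\le C|\lambda|^{\beta-1},\qquad
|y(\lambda)|\le Ce^{-c|\lambda|}.
\end{equation}
By dominated convergence, as $j_1\to\infty$,
\begin{equation}\label{eq:ylimit}
y\to y_\infty:=C_G(0)^{1/2}|\lambda|^{(\beta-1)/2}\hat\psi(\lambda)
\ \text{ in $L^2$ and in $L^4$},\qquad \sigma:=\|y_\infty\|>0 .
\end{equation}

The following inequality is proved in \ref{app:var}.

\begin{Lemma}\label{lem:var}
Let $\varphi\in L^1\cap L^\infty$, $\theta\in[0,1)$ and $L,\Lambda>0$. Let
$k_1,\dots,k_d\in\cH$ be orthonormal with
$|k_p(\lambda)|^2\le\Lambda|\lambda|^{-\theta}$ for each $p$. Let
$F(s)=\Phi(s,\xi_{k_1}(s),\dots,\xi_{k_d}(s))$, where $\Phi$ is measurable and
$\int|\varphi(x)|\,\E[F(Lx)^2]\,dx<\infty$. Then
\[
\Var J_\varphi[F]\le C\Lambda L^\theta\int_\R|\varphi(x)|\Var F(Lx)\,dx,
\]
where $C$ depends only on $d$, $\theta$, $\|\varphi\|_1$ and $\|\varphi\|_\infty$.
\end{Lemma}

\section{Main Results}\label{sec:main}

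We begin with the linearized error.

\begin{Proposition}\label{prop:error}
Suppose that Assumptions~\ref{as:L2}--\ref{as:psi} hold and that
$\limsup_{j_1\to\infty}j_2/j_1<1/(1-\beta)$. Then
$\nu^2\,\E[\widetilde\cD_{j_1,j_2}(0)^2]\to0$ as $j_1\to\infty$.
\end{Proposition}

The proof is in Section~\ref{sec:proof1}. We turn to Gaussian inputs. Let
$C_{||,\ell}$ be the Hermite coefficients of $|\cdot|$, which vanish for odd
$\ell$. By \eqref{eq:mehler},
\begin{equation}\label{eq:mu}
\operatorname{Cov}(|N|,|N'|)=\mu(r):=\sum_{\ell\ge2}C_{||,\ell}^2\,r^\ell .
\end{equation}
Let $\mathcal K$ be the set of unit vectors of $\cH$ that belong to $L^4$,
equipped with the $L^4$ distance. For $k,k'\in\mathcal K$, put
$q(k,k')=\int_\R\mu(\rho_{k,k'}(s))\,ds$.

\begin{Lemma}\label{lem:cov}
The function $q$ is finite and continuous on $\mathcal K\times\mathcal K$. Let
$\varphi\in L^1\cap L^\infty$ be real with $\int\varphi=0$. If $L\to\infty$ and
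$(k,k')\to(k_\infty,k'_\infty)$ in $\mathcal K\times\mathcal K$ along a sequence,
then
\[
\E\big[J_\varphi[|\xi_k|]\,J_\varphi[|\xi_{k'}|]\big]\to
\|\varphi\|_2^2\,q(k_\infty,k'_\infty).
\]
\end{Lemma}

The proof is in \ref{app:cov}. For $k_\infty=y_\infty/\sigma$, define
\begin{equation}\label{eq:kappa}
\gamma_\ell=\frac1{2\pi}\int_\R\rho_{k_\infty,k_\infty}(s)^\ell\,ds,\qquad
\kappa^2=\sigma^2\sum_{\ell\ge2}\gamma_\ell\,C_{||,\ell}^2
=\frac{\sigma^2}{2\pi}\,q(k_\infty,k_\infty).
\end{equation}
The sum and the integral may be interchanged because
$|\rho_{k_\infty,k_\infty}|^\ell\le\rho_{k_\infty,k_\infty}^2\in L^1$. The
constants $\sigma$, $\gamma_\ell$ and $\kappa$ coincide with those of \cite{LSW}.

\begin{Proposition}\label{prop:gauss}
Suppose that Assumptions~\ref{as:G} and~\ref{as:psi} hold, and let
$j_1\to\infty$ with $j_2-j_1\to\infty$. Then the finite dimensional distributions
of $\nu\,|G\star\psi_{j_1}|\star\psi_{j_2}(2^{j_2}\cdot)$ converge to those of
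\begin{equation}\label{eq:V}
V(t)=\kappa\int_\R e^{i\lambda t}\hat\psi(\lambda)\,W(d\lambda).
\end{equation}
\end{Proposition}

The proof is in Section~\ref{sec:proof2}. Now assume \eqref{eq:coupling}, so that
both propositions apply, and write
\[
\nu\,|X\star\psi_{j_1}|\star\psi_{j_2}(2^{j_2}t)
=|C_{A,1}|\,\nu\,|G\star\psi_{j_1}|\star\psi_{j_2}(2^{j_2}t)
+\nu\,\cD_{j_1,j_2}(2^{j_2}t).
\]
For each $t$, the last term tends to zero in mean square by
Assumption~\ref{as:compare}, stationarity and Proposition~\ref{prop:error}. By
Proposition~\ref{prop:gauss} and Slutsky's theorem, the left side converges to
$|C_{A,1}|V$ in finite dimensional distributions. Taking absolute values proves
the theorem.

\begin{Theorem}[{Liu, Sheu and Wu \cite[Theorem~1]{LSW}}]\label{thm:main}
Let $X=A(G)$, and suppose that Assumptions~\ref{as:L2}--\ref{as:compare} hold. If
$j_2=j_2(j_1)$ satisfies \eqref{eq:coupling}, then, as $j_1\to\infty$,
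\[
2^{\frac{j_1(\beta-1)}{2}}2^{\frac{j_2}{2}}\,U[j_1,j_2]X(2^{j_2}\cdot)
\ \Rightarrow\ |C_{A,1}|\,|V(\cdot)|
\]
in finite dimensional distributions, where $V$ is the Gaussian process
\eqref{eq:V}.
\end{Theorem}

\section{Proofs of the Two Propositions}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:error}}\label{sec:proof1}

Write $J=J_\varphi$ with $\varphi(x)=\psi(-x)$. For $u\in\R$, let
$G_u(s)=\xi_g(s-u)$, which has kernel $g_u=e^{-i\lambda u}g$, and let
\[
F_u(s)=B(G_u(s))\sign(Y(s)).
\]
Since $T_{j_1}(2^{j_1}s)=\int B(G_u(s))\psi(u)\,du$, formula \eqref{eq:rescale}
and Fubini's theorem give
\[
\nu\,\widetilde\cD_{j_1,j_2}(0)
=\sign(C_{A,1})\,\varepsilon^{-1/2}\int_\R J[F_u]\,\psi(u)\,du .
\]
By Minkowski's inequality, it suffices to show that
$\varepsilon^{-1}\E[J[F_u]^2]\to0$ uniformly in $u$. We fix $u$ and take $j_1$
large. All bounds below are uniform in $u$, because $|g_u|=g$.

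Put $K=j_1^2$. Restricting the kernels to $\{|\lambda|\le K\}$ and to its
complement gives decompositions $G_u=G^\lo+G^\hi$ and $Y=Y^\lo+Y^\hi$. The low
parts are measurable with respect to the $\sigma$-field $\cF$ generated by $W$ on
$[-K,K]$, and the high parts are independent of $\cF$. Since $2^{-j_1}K\to0$,
\begin{equation}\label{eq:v}
v:=\Var G^\lo(s)=\int_{-K}^Kg^2\,d\lambda
\sim\frac{2C_G(0)}{\beta}\,\varepsilon K^\beta .
\end{equation}
In particular $v\to0$ and $\varepsilon/v\to0$. From \eqref{eq:kernels} we also
have
\begin{equation}\label{eq:cross}
\int_\R g|y|\,d\lambda\le C\varepsilon^{1/2},\qquad
\int_{|\lambda|>K}g|y|\,d\lambda\le C\varepsilon^{1/2}e^{-cK},\qquad
\int_{|\lambda|>K}|y|^2\,d\lambda\le Ce^{-2cK}.
\end{equation}

\medskip
\noindent\textbf{$\bullet$ Freezing the sign.}
We replace $Y$ by the $\cF$-measurable process
\[
\bar Y=Y^\lo+b\,G^\lo,\qquad b=v^{-1}\E[G^\hi(0)Y^\hi(0)].
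\]
The coefficient $b$ is chosen so that $Z(s):=Y(s)-\bar Y(s)=Y^\hi(s)-b\,G^\lo(s)$
is uncorrelated with $G_u(s)$, hence independent of it. By \eqref{eq:cross},
\[
\E[Z(s)^2]=\E[Y^\hi(s)^2]+b^2v\le Ce^{-2cK}(1+\varepsilon/v)\le Ce^{-2cK}.
\]
Given $G_u(s)$, the variable $Y(s)$ is Gaussian with variance at least
$\|y\|^2-C\varepsilon\ge\sigma^2/2$, so its conditional density is bounded.
Taking $\eta=e^{-2cK/3}$ and using Chebyshev's inequality, we obtain
\[
P\big(|Y(s)|\le|Z(s)|\ \big|\ G_u(s)\big)
\le P\big(|Y(s)|\le\eta\ \big|\ G_u(s)\big)+P\big(|Z(s)|>\eta\big)\le C\eta .
\]
Let $\bar F(s)=B(G_u(s))\sign(\bar Y(s))$. The signs of $Y(s)$ and $\bar Y(s)$
can differ only if $|Y(s)|\le|Z(s)|$. Hence
$\E[(F_u(s)-\bar F(s))^2]\le C\eta\,\E[B(N)^2]$, and Minkowski's inequality gives
\begin{equation}\label{eq:step1}
\E\big[J[F_u-\bar F]^2\big]\le CL\,e^{-2cK/3}.
\end{equation}
As $\bar F$ is stationary and $\int\varphi=0$, the variable $J[\bar F]$ is
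centered. Therefore
\[
\E\big[J[\bar F]^2\big]
=\E\big[\Var(J[\bar F]\mid\cF)\big]+\Var\big(\E[J[\bar F]\mid\cF]\big),
\]
and we apply Lemma~\ref{lem:var} to each term.

\medskip
\noindent\textbf{$\bullet$ The conditional variance.}
Given $\cF$, the variable $\bar F(s)$ is a function of $s$ and of
$G^\hi(s)/\sqrt{1-v}$. The latter process is independent of $\cF$. Its kernel has
norm one, and the squared modulus of this kernel is at most
$C\varepsilon K^{\beta-1}$ by \eqref{eq:kernels}. We apply Lemma~\ref{lem:var}
conditionally, with $d=1$ and $\theta=0$, and take expectations. Since
$\E[\bar F(s)^2]\le\E[B(N)^2]$, the result is
\begin{equation}\label{eq:step2}
\E\big[\Var(J[\bar F]\mid\cF)\big]\le C\varepsilon K^{\beta-1}.
\end{equation}

\medskip
\noindent\textbf{$\bullet$ The conditional mean.}
Let $k_1=v^{-1/2}g_u1_{[-K,K]}$, so that $G^\lo=\sqrt v\,\xi_{k_1}$. The
correlation of $G_u(s)$ and $\xi_{k_1}(s)$ is $\sqrt v$. By \eqref{eq:mehler},
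\[
\E[\bar F(s)\mid\cF]=\sign(\bar Y(s))
\sum_{\ell\ge2}C_{A,\ell}\,v^{\ell/2}\frac{H_\ell(\xi_{k_1}(s))}{\sqrt{\ell!}} .
\]
The sum starts at $\ell=2$, so this variable has second moment at most $Cv^2$. It
is a function of $\xi_{k_1}(s)$ and $Y^\lo(s)$, whose kernels we now
orthonormalize. With $y^\lo=y1_{[-K,K]}$, formulas \eqref{eq:ylimit} and
\eqref{eq:cross} give
\[
\|y^\lo\|\to\sigma,\qquad
|\langle k_1,y^\lo\rangle|\le C(\varepsilon/v)^{1/2}\to0 .
\]
Thus $y^\lo-\langle k_1,y^\lo\rangle k_1$ has norm at least $\sigma/2$. Let $k_2$
be its normalization. By \eqref{eq:kernels} and \eqref{eq:v}, both $|k_1|^2$ and
$|k_2|^2$ are at most $C|\lambda|^{\beta-1}$. Lemma~\ref{lem:var}, applied to the
process $\E[\bar F(s)\mid\cF]$ with $d=2$ and $\theta=1-\beta$, yields
\begin{equation}\label{eq:step3}
\Var\big(\E[J[\bar F]\mid\cF]\big)\le CL^{1-\beta}v^2
\le C\varepsilon^2K^{2\beta}L^{1-\beta}.
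\end{equation}

\medskip
Combining \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3}, we find
\begin{equation}\label{eq:total}
\varepsilon^{-1}\E\big[J[F_u]^2\big]\le
C\Big(\varepsilon^{-1}L\,e^{-2cK/3}+K^{\beta-1}
+K^{2\beta}\varepsilon L^{1-\beta}\Big).
\end{equation}
Recall that $K=j_1^2$. The first term tends to zero because
$\varepsilon^{-1}L\le2^{Cj_1}$, and the second because $\beta<1$. In the third,
$\varepsilon L^{1-\beta}=2^{(1-\beta)j_2-j_1}$ decays exponentially in $j_1$
because $\limsup j_2/j_1<1/(1-\beta)$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{sec:proof2}

Fix finitely many real numbers $a_p$ and $t_p$. Put
$\varphi(x)=\sum_pa_p\psi(t_p-x)$ and $J=J_\varphi$. By \eqref{eq:rescale},
\[
\sum_pa_p\,\nu\,|G\star\psi_{j_1}|\star\psi_{j_2}(2^{j_2}t_p)
=J[|Y|]=\|y\|\,J[|\xi_k|],\qquad k:=y/\|y\| .
\]
By \eqref{eq:ylimit}, $\|y\|\to\sigma$ and $k\to k_\infty=y_\infty/\sigma$ in
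$\mathcal K$. By Plancherel's theorem and \eqref{eq:kappa},
\[
\Var\sum_pa_pV(t_p)=2\pi\kappa^2\|\varphi\|_2^2
=\sigma^2\|\varphi\|_2^2\,q(k_\infty,k_\infty).
\]
In view of the Cram\'er--Wold device, it remains to prove that
\begin{equation}\label{eq:goal}
J[|\xi_k|]\Rightarrow
\mathcal N\big(0,\|\varphi\|_2^2\,q(k_\infty,k_\infty)\big).
\end{equation}

\medskip
\noindent\textbf{$\bullet$ Approximation with finite range.}
Convolve $k_\infty$ with the Fej\'er kernel whose Fourier transform is supported
in $[-n,n]$, and normalize the result in $\cH$. For large $n$ this gives
$e_n\in\mathcal K$, and $e_n\to k_\infty$ in $\mathcal K$. The Fourier transform
of $e_n$ is supported in $[-n,n]$, so $\rho_{e_n,e_n}(s)=0$ for $|s|\ge2n$.
Expanding the square and using Lemma~\ref{lem:cov}, we get
\begin{equation}\label{eq:approx}
\lim_{j_1\to\infty}\E\big[(J[|\xi_k|]-J[|\xi_{e_n}|])^2\big]
=\|\varphi\|_2^2\big(q(k_\infty,k_\infty)-2q(k_\infty,e_n)+q(e_n,e_n)\big).
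\end{equation}
The right side tends to zero as $n\to\infty$, since $q$ is continuous.

\medskip
\noindent\textbf{$\bullet$ The limit for fixed $n$.}
We use the Lyapunov form of the central limit theorem for $m$-dependent arrays
(\cite{orey}; see \cite[Theorem~4.1]{jansonclt}). Suppose that the rows
$(\zeta_p)_p$ of an array are centered and $m$-dependent for a fixed $m$, that
$\Var\sum_p\zeta_p\to\tau^2$, and that $\sum_p\E[\zeta_p^4]\to0$. Then
$\sum_p\zeta_p\Rightarrow\mathcal N(0,\tau^2)$. The case $\tau=0$ is trivial, and
infinite rows whose sums converge in mean square reduce to finite rows by
truncation.

Since $\int\varphi=0$, we have $J[|\xi_{e_n}|]=\sum_{p\in\mathbb Z}\zeta_p$, where
\[
\zeta_p=L^{-1/2}\int_p^{p+1}\varphi(s/L)\big(|\xi_{e_n}(s)|-\E|N|\big)\,ds .
\]
These variables are centered and $2n$-dependent, and their sum converges in mean
square because $\varphi\in L^1$. Jensen's inequality gives
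$\sum_p\E[\zeta_p^4]\le CL^{-1}\|\varphi\|_4^4\to0$, and Lemma~\ref{lem:cov}
gives the limit of the variance. Hence, as $j_1\to\infty$,
\[
J[|\xi_{e_n}|]\Rightarrow\mathcal N\big(0,\|\varphi\|_2^2\,q(e_n,e_n)\big).
\]
The characteristic functions of $J[|\xi_k|]$ and $J[|\xi_{e_n}|]$ at a point
$\omega$ differ by at most $|\omega|$ times the $L^2$ distance between these
variables. Letting $j_1\to\infty$ and then $n\to\infty$, we obtain
\eqref{eq:goal} from \eqref{eq:approx} and the continuity of $q$. \qed

\appendix

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}

Let $w(s)=|\varphi(s/L)|$. Let $P_s$ be the orthogonal projection of $\cH$ onto
the span of the orthonormal vectors $e^{i\lambda s}k_p$, $1\le p\le d$. For
$h\in\cH$,
\[
\|P_sh\|^2=\sum_{p=1}^d
\Big|\int_\R e^{i\lambda s}k_p(\lambda)\overline{h(\lambda)}\,d\lambda\Big|^2 .
\]
Split each integral at $|\lambda|=1/L$. By the Cauchy--Schwarz inequality, the
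squared modulus of the part over $|\lambda|\le1/L$ is at most
$2(1-\theta)^{-1}\Lambda L^{\theta-1}\|h\|^2$ for every $s$. By Plancherel's
theorem, the squared modulus of the other part has integral in $s$ at most
$2\pi\Lambda L^\theta\|h\|^2$. Since $\|w\|_1=L\|\varphi\|_1$ and
$\|w\|_\infty=\|\varphi\|_\infty$, it follows that
\begin{equation}\label{eq:bessel}
\int_\R w(s)\|P_sh\|^2\,ds\le Q\|h\|^2,\qquad Q:=C\Lambda L^\theta .
\end{equation}
The same bound holds for $h\in\cH^{\otimes n}$ when $P_s$ acts on the first
factor only. To see this, expand the other factors in an orthonormal basis and
apply \eqref{eq:bessel} to each coefficient.

Let $h_n(s)\in\cH^{\otimes n}$ be the $n$th Wiener--It\^o kernel of $F(s)$. Since
$F(s)$ depends only on $\xi_{k_1}(s),\dots,\xi_{k_d}(s)$, we have
$P_sh_n(s)=h_n(s)$. The $n$th kernel of $L^{1/2}J_\varphi[F]$ is
$h=\int\varphi(s/L)h_n(s)\,ds$, and
\[
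\|h\|^2=\int_\R\varphi(s/L)\,\langle h_n(s),P_sh\rangle\,ds
\le\Big(\int_\R w(s)\|h_n(s)\|^2\,ds\Big)^{1/2}Q^{1/2}\|h\| .
\]
Thus $\|h\|^2\le Q\int w(s)\|h_n(s)\|^2\,ds$. Multiplying by $n!$ and summing over
$n\ge1$ gives $L\Var J_\varphi[F]\le Q\int w(s)\Var F(s)\,ds$. The substitution
$s=Lx$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:cov}}\label{app:cov}

Gaussian integration by parts shows that the $(\ell-1)$th Hermite coefficient of
$\sign(\cdot)$ is $\sqrt\ell\,C_{||,\ell}$. Hence
$\sum_\ell\ell\,C_{||,\ell}^2=1$, and \eqref{eq:mu} gives $|\mu'(r)|\le|r|$ on
$[-1,1]$. Therefore $\mu(0)=0$ and
\[
|\mu(r)-\mu(r')|\le(|r|+|r'|)\,|r-r'| .
\]
By the inequalities of H\"older and Cauchy--Schwarz and Plancherel's theorem, the
map $(k,k')\mapsto\rho_{k,k'}$ is continuous from $\mathcal K\times\mathcal K$ to
$L^2$, and $|\rho_{k,k'}|\le1$. The last display then shows that
$(k,k')\mapsto\mu\circ\rho_{k,k'}$ is continuous from
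$\mathcal K\times\mathcal K$ to $L^1$. So $q$ is finite and continuous.

The variables $J_\varphi[|\xi_k|]$ and $J_\varphi[|\xi_{k'}|]$ are centered
because $\int\varphi=0$. By \eqref{eq:mu} and a change of variables,
\[
\E\big[J_\varphi[|\xi_k|]\,J_\varphi[|\xi_{k'}|]\big]
=\int_\R\mu(\rho_{k,k'}(s))\,\Theta(s/L)\,ds,\qquad
\Theta(z)=\int_\R\varphi(x+z)\varphi(x)\,dx .
\]
The first factor converges in $L^1$ to $\mu\circ\rho_{k_\infty,k'_\infty}$. The
function $\Theta$ is bounded and continuous, so the second factor converges
boundedly and pointwise to $\Theta(0)=\|\varphi\|_2^2$. This proves the lemma.
\qed

\end{document}
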